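# From Faithful Local Explanations to Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-known objection to post-hoc explanations is that a faithfully explained model could be replaced by an interpretable one. For Shapley Values and Generalized Additive Models (GAMs), this is true when the explanations are exact. We determine what happens when they are approximate. Suppose that at every input, some explanation with interactions up to order $n$ reproduces the value function up to an error $\varepsilon$. We show that under every distribution of the $d$ features, the model is then within $O(\varepsilon\log(d/k))$ of a GAM of order $k$ if $n=1$, and within $O(\varepsilon(d/k)^{n-1})$ if $n\ge2$. Both rates are attained by the $n$-Shapley Values of interventional SHAP. If every feature takes at most $q$ values, we obtain the dimension-free bounds $O(\varepsilon\log q)$ and $O(\varepsilon q^{n-1})$. The gap between the two cases separates post-hoc explainability from interpretability. Every labeling of exponentially many random points extends to a model whose pairwise Shapley Interaction Values have error $O((\log q)/q)$ at every input. Ordinary Shapley Values of the same accuracy would force the model to be nearly additive.

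## 1 INTRODUCTION

Can a complicated model have simple and accurate explanations everywhere? Rudin (2019) argues that a completely faithful explanation would make the black box unnecessary. Günther et al. (2025) conjecture informally that only simple functions admit useful local explanations at all points. We answer the question quantitatively in the case where the explanations are feature attributions, possibly with interactions, and the simple models are GAMs.

**Exact explanations.** Bordt and von Luxburg (2023) showed that a subset-compliant value function determines a decomposition of the model, the Shapley-GAM, and that $n$-Shapley Values recover GAMs of order $n$. Their correspondence also makes Rudin's argument precise. If an explanation of order $n$ reproduces the value function exactly, then its terms are the components of the Shapley-GAM, and the model is a GAM of order $n$.

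**Approximate explanations.** Explanations of learned models are rarely exact. Once an error $\varepsilon$ is allowed, the attribution of a feature can depend on all the other features, and the explanations at different inputs need not fit together. The Shapley-GAM is of little help here, since truncating it at order $n$ can amplify the error by a factor of order $d^n$. We ask how well the *best* GAM of order $k$ approximates the model. We call the worst-case ratio between its error and $\varepsilon$ the **gluing constant**. Table 1 summarizes our results.

| Features | Faithful | $n=1$ | $n\ge 2$ |
|---|---|---|---|
| real-valued | on the data | $\Theta(d/k)$ | $\Theta((d/k)^{n})$ |
| real-valued | at every input | $\Theta(\log(d/k))$ | $\Theta((d/k)^{n-1})$ |
| $q$ values each | at every input | $\Theta(\log q)$ | $O(q^{n-1})$ and $\Omega(q^{n-1}/\log q)$ |

*Table 1: The gluing constant. The first two rows hold for all $n\le k\le d/8$. The last row is the supremum over $d$, with $k=n$. Implied constants depend only on $n$.*

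**Faithful Shapley Values force a GAM.** For explanations without interactions that are faithful at every input, only a logarithmic factor is lost. This requires no smoothness of the model, no independence of the features, and no consistency between the explanations at different inputs.

**Faithful interaction values guarantee much less.** For pairwise explanations, the loss is exponentially larger. There is a model whose Shapley Interaction Values are $\varepsilon$-faithful everywhere, although its prediction is statistically independent of any $c\varepsilon d$ features. A similar construction, a weighted nearest neighbor vote, fits arbitrary labels on exponentially many points.

## 2 RELATED WORK

**Shapley Values.** SHAP (Lundberg and Lee, 2017) has been extended to interactions in several ways (Lundberg et al., 2020; Tsai et al., 2023; Bordt and von Luxburg, 2023). Our notion of faithfulness is the uniform version of the least-squares objective behind KernelSHAP and Faith-Shap. Bhattacharjee et al. (2025) showed that SHAP values must be inspected outside the data support before a feature can be discarded. The first two rows of Table 1 exhibit a related effect.

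**Generalized Additive Models.** Exact relations between Shapley Values and GAMs (Hastie and Tibshirani, 1990) are due to Bordt and von Luxburg (2023), Hiabu et al. (2023), and Enouen and Liu (2025). The last of these proposes to judge whether SHAP can be trusted by checking whether a GAM matches the model. The closest approximate result that we know is Theorem 6 of Günther et al. (2026). It assumes that each SHAP value is nearly invariant under changes of the other features, and deduces approximate additivity with a factor $d^2$ in the squared error. We make no assumption that compares the explanations at different inputs.

**Approximate Additivity.** Kalton and Roberts (1983) proved that a nearly additive set function is close to an additive one, and Brudnyi and Kalton (2000) studied polynomial analogues on convex bodies. In our problem, each individual set function is already close to a polynomial, and the difficulty is to combine these polynomials across inputs. We borrow the use of expanders to regroup sets from Kalton and Roberts, and the entropy example from Ribe (1979). We also use the symmetrization argument of Nisan and Szegedy (1994) and the secret sharing scheme of Ito et al. (1987).

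## 3 BACKGROUND AND NOTATION

The input space is a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of Borel subsets of $\mathbb R$, and $f:\mathcal X\to\mathbb R$ is the model. Models and value functions are bounded and measurable. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. For $r\geq1$, put
$$\Lambda_1(r)=1+\ln r,\qquad \Lambda_n(r)=r^{n-1}\quad(n\ge2).$$

### 3.1 Value Functions and Faithful Explanations

**Definition 1 (Subset Compliance; Bordt and von Luxburg, 2023).** A value function $v(x,S)$, $S\subset[d]$, is *subset-compliant* for $f$ if $v(x,[d])=f(x)$ and $v(x,S)$ is determined by $S$ and $x_S$.

Observational SHAP, $v(x,S)=\mathbb E[f(Z)\mid Z_S=x_S]$, is subset-compliant. So is interventional SHAP, $v(x,S)=\mathbb E f(x_S,Z_{S^c})$. We call the law of $Z$ the background distribution.

**Definition 2 (Faithful Explanation).** An *explanation of order $n$* at $x$ is a collection of numbers $\phi_T(x)$, indexed by the sets $T\subset[d]$ with $|T|\le n$. It is *$\varepsilon$-faithful* if
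$$\Big|v(x,S)-\sum_{T\subset S,\ |T|\le n}\phi_T(x)\Big|\le\varepsilon\qquad\text{for all }S\subset[d].\tag{1}$$

A user who adds up the attributions within any group of features thus learns the value of that group up to $\varepsilon$.

Our upper bounds hold for all explanations. Our main lower bounds hold for $n$-Shapley Values. For a set function $w$, such as $v(x,\cdot)$, the Shapley Interaction Index (Grabisch and Roubens, 1999) can be written as
$$\Delta_T=\int_0^1\mathbb E\sum_{L\subset T}(-1)^{|T|-|L|}\,w(R_t\cup L)\,dt,\tag{2}$$
where $R_t$ contains each feature outside $T$ independently with probability $t$. The $n$-Shapley Values are $\Phi^n_\emptyset=w(\emptyset)$ and, with the Bernoulli numbers $B_j$,
$$\Phi_T^n=\sum_{T'\supset T,\ |T'|\le n}B_{|T'|-|T|}\,\Delta_{T'}\qquad(1\le|T|\le n).\tag{3}$$
They are the Shapley Values for $n=1$ and the Shapley Interaction Values for $n=2$. They are linear in $w$, and they are $0$-faithful if $w(S)$ is a polynomial of degree at most $n$ in the indicator vector of $S$ (Bordt and von Luxburg, 2023, Theorems 4 and 6).

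### 3.2 Generalized Additive Models

A GAM of order $k$ is a function $g(x)=\sum_{|T|\le k}g_T(x_T)$. For a distribution $\mathcal D$ on $\mathcal X$, let
$$\operatorname{err}_k(f,\mathcal D)=\inf_g\|f-g\|_{L^2(\mathcal D)},$$
where $g$ ranges over the GAMs of order $k$ with square-integrable components.

We will use the following dual description. If $\operatorname{err}_k(f,\mathcal D)>0$, then there are distributions $\mu^+,\mu^-\ll\mathcal D$ that have the same marginal on every set of at most $k$ features and satisfy
$$\mathbb E_{\mu^+}f-\mathbb E_{\mu^-}f\ \ge\ 2\operatorname{err}_k(f,\mathcal D).\tag{4}$$
To see this, let $r$ be the residual of the orthogonal projection of $f$ onto the closure of the GAMs. It is orthogonal to every square-integrable function of $k$ features. Its positive and negative parts therefore define distributions $d\mu^\pm=2r^\pm\,d\mathcal D/\|r\|_1$ with the same marginals. The left side of (4) equals $2\|r\|_2^2/\|r\|_1\ge2\|r\|_2$.

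## 4 FROM FAITHFUL EXPLANATIONS TO GENERALIZED ADDITIVE MODELS

In this section, $v$ is any subset-compliant value function for $f$. We first treat arbitrary features, and then remove the dependence on the dimension for categorical features.

### 4.1 Arbitrary Features

Möbius inversion of (1) shows that $\phi_T(x)$ is within $2^{|T|}\varepsilon$ of the corresponding component of the Shapley-GAM. Truncating the Shapley-GAM at order $n$ therefore approximates $f$ within $Cd^n\varepsilon$. For this GAM the bound cannot be improved, as the value function $v(x,S)=\varepsilon\mathbf 1\{|S|=n\}$ shows. The best GAM does better.

**Theorem 3 (Gluing Local Explanations).** *Let $1\le n\le k\le d$, and let $\mathcal D$ be any distribution on $\mathcal X$.*

*(a) If every $x\in\mathcal X$ has an $\varepsilon$-faithful explanation of order $n$, then*
$$\operatorname{err}_k(f,\mathcal D)\le C\,\Lambda_n(d/k)\,\varepsilon .$$
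*For $n=1$, the right side can be replaced by $8\lceil\log_2(d/k)\rceil\,\varepsilon$.*

*(b) If $\mathcal D$-almost every $x$ has such an explanation, then $\operatorname{err}_k(f,\mathcal D)\le C(d/k)^n\varepsilon$.*

The explicit bound for $n=1$ has a short proof. Applying (1) four times gives
$$|f(x)+v(x,\emptyset)-v(x,S)-v(x,S^c)|\le4\varepsilon .$$
By subset compliance, the mean of $f$ thus changes by at most $8\varepsilon$ when a distribution is replaced by the product of its marginals on $S$ and $S^c$. Let $J=\lceil\log_2(d/k)\rceil$. Divide the features into $2^J$ groups of size at most $k$, labeled by bit strings. Perform the replacement $J$ times, where in step $j$ the set $S$ is the union of the groups whose $j$-th bit is zero. This turns any distribution into the product of its marginals on the groups. The distributions $\mu^+$ and $\mu^-$ in (4) arrive at the same product, so their means differ by at most $16J\varepsilon$, as claimed.

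For general $n$, we splice many independent data points into a single input. One explanation has to serve all the pieces at once, so each piece accounts for only a small share of the error. Appendix B applies this observation to pieces of every dyadic size between $k$ and $d$.

Theorem 3 quantifies one direction of the test of Enouen and Liu (2025). If the best additive fit to $f$ has root mean squared error $\delta$ on some data set, then no feature attribution method is $\varepsilon$-faithful everywhere for any $\varepsilon<\delta/(8\lceil\log_2d\rceil)$.

### 4.2 Categorical Features

Suppose now that $|\mathcal X_i|\le q$ for all $i$. A first dimension-free bound comes from averaging the explanations.

**Proposition 4 (Partial Dependence Plots Yield a GAM).** *Let $\phi(x)$ be an $\varepsilon$-faithful explanation of order $n$ for every $x$. Let $Z$ be uniform on $\mathcal X$, and put $g_T(x_T)=\mathbb E[\phi_T(Z)\mid Z_T=x_T]$. Then for all $x$,*
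$$\Big|f(x)-\sum_{|T|\le n}g_T(x_T)\Big|\le\big(1+2(4eq)^n\big)\varepsilon .$$

For Shapley Values, $g_i$ is the mean curve of the usual dependence plot, drawn over uniformly random inputs. The next theorem improves the dependence on $q$.

**Theorem 5 (Dimension-Free Gluing).** *Let $|\mathcal X_i|\le q$ for all $i$, and suppose that every $x\in\mathcal X$ has an $\varepsilon$-faithful explanation of order $n$. Then there are functions $g_T$ such that*
$$\Big|v(x,S)-\sum_{T\subset S,\ |T|\le n}g_T(x_T)\Big|\le C\,\Lambda_n(q)\,\varepsilon\qquad\text{for all }x\text{ and }S.$$
*In particular, $f$ is uniformly within $C\Lambda_n(q)\varepsilon$ of a GAM of order $n$.*

A single GAM thus replaces the model, and its components replace all the local explanations.

## 5 FAITHFUL EXPLANATIONS WITHOUT GENERALIZED ADDITIVE MODELS

We begin with an example which shows that the logarithm is needed. Let $\mathcal X=[q]^q$ and
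$$p_a(x,S)=\frac{|\{i\in S:x_i=a\}|}{q},\qquad v(x,S)=\sum_{a\in[q]}p_a(x,S)\ln p_a(x,S).$$
The model $f=v(\cdot,[q])$ is the negative entropy of the histogram of the feature values. By symmetry, a feature with value $a$ has Shapley Value $\frac1q\ln p_a(x,[q])$. The error in (1) is therefore
$$\sum_ap_a(x,S)\ln\frac{p_a(x,[q])}{p_a(x,S)}\le\sum_a\frac{p_a(x,[q])}e=\frac1e.$$
Let $\mathcal D$ be the equal mixture of a uniformly random constant vector, where $f=0$, and a uniformly random permutation, where $f=-\ln q$. Then $f$ is independent of each single feature, so $\operatorname{err}_1(f,\mathcal D)=\frac12\ln q$. Hence Theorem 5 is sharp for $n=1$.

The next theorem shows that both parts of Theorem 3 are sharp for all orders, and already for a standard explanation method.

**Theorem 6 (The Gluing Rates Are Sharp).** *Let $1\le n\le k\le d/8$. There is a distribution $\mathcal D$ on $\mathbb R^d$ and, for each of (a) and (b) below, a model $f$ with the following properties. For $X\sim\mathcal D$, the prediction $f(X)$ is a uniform random sign that is independent of any $k$ features, so that $\operatorname{err}_k(f,\mathcal D)=1$. The $n$-Shapley Values of interventional SHAP with background $\mathcal D$ are*

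*(a) $C/\Lambda_n(d/k)$-faithful at every $x\in\mathbb R^d$;*

*(b) $C(k/d)^n$-faithful at $\mathcal D$-almost every $x$.*

The model is a weighted nearest neighbor vote. Let $U$ be a set of data points with labels $h(u)$, and let $A_u(x)=|\{i:x_i=u_i\}|$ count the features on which $x$ agrees with $u$. We take
$$f(x)=\frac1{\psi(d)}\sum_{u\in U}h(u)\,\psi(A_u(x)).\tag{5}$$
For $n\ge2$, the weight $\psi$ vanishes for small arguments and is a polynomial of degree $n$ for large ones. Each neighbor of $x$ then contributes nearly a polynomial of degree $n$ to the value function, and we choose $U$ so that no input has many neighbors. Different inputs have different neighbors, which is why the explanations do not combine into a GAM.

Dependence between the features is essential for Theorem 6. If $\mathcal D$ is a product distribution and also the background, then the Shapley-GAM $f=\sum_Tf_T$ is the orthogonal Hoeffding decomposition. Average (1) over a set that contains each feature independently with probability $t$. This shows that $\sum_Tt^{|T|}f_T(x_T)$ is within $\varepsilon$ of a polynomial of degree $n$ in $t$. The $(n+1)$-st difference at $0$ with step $1/(n+1)$ maps $t^j$ to the probability that $j$ random balls fill $n+1$ bins. This probability is $0$ for $j\le n$ and at least $e^{-n-1}$ for $j>n$. By orthogonality, $\operatorname{err}_n(f,\mathcal D)\le(2e)^{n+1}\varepsilon$.

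## 6 IS A FAITHFULLY EXPLAINED MODEL SIMPLE?

Theorem 6 uses a specially designed distribution, and it compares the model only with GAMs. We now show that for $n\ge2$, the same effect occurs for random categorical data with arbitrary labels.

**Theorem 7 (Every Labeling Can Be Faithfully Explained).** *Let $n,q,N\ge2$, and suppose that $\rho=1/q+(\ln N)/d\le c$. Let $U$ consist of $N$ independent uniform points of $[q]^d$. With probability at least $1-1/N$, every labeling $h:U\to[-1,1]$ extends to a model $f$ on $[q]^d$ with the following property. For interventional SHAP with any background distribution, every input has an explanation of order $n$ that is*
$$C\rho^{\,n-1}\ln q\text{-faithful}.$$
*For $n=2$, the Shapley Interaction Values are such an explanation.*

**Corollary 8 (Separation from Simple Models).** *Let $n\ge2$, $q\ge C$ and $d\ge q^2$. For each of (a) and (b), there are a model $f$ on $[q]^d$ and a distribution $\mathcal D$ such that $f=\pm1$ almost surely and $f$ has the property in Theorem 7 with error $Cq^{1-n}\ln q$. Moreover:*

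*(a) $\operatorname{err}_k(f,\mathcal D)=1$ for all $k\le d/q^2$.*

*(b) For a class $\mathcal H$ of classifiers with VC dimension at most $e^{d/q}$, fixed in advance, every member of $\mathcal H$ agrees with $f$ with probability at most $\frac12+Ce^{-d/(2q)}$.*

Part (a) shows that Theorem 5 is sharp up to a factor $\ln q$. Part (b) applies, for fixed $q$ and large $d$, to decision trees and rule lists of subexponential size, and to thresholded GAMs of any fixed order.

The contrast between the orders is clearest at the error level $\varepsilon=C(\ln q)/q$. By Theorem 5, Shapley Values of this accuracy place the model uniformly within $O((\ln^2 q)/q)$ of an additive model, which has at most $dq$ parameters. Shapley Interaction Values of the same accuracy are compatible with every labeling of $e^{2d/q}$ points.

## 7 DISCUSSION

If "useful" is read as faithful and "simple" as close to a GAM, our results give the range in which the conjecture of Günther et al. (2025) holds. For feature attributions, an error well below $1/\log\min\{d,q\}$ implies that the model is simple. For pairwise interactions, the threshold drops to $1/\min\{d,q\}$, up to a logarithmic factor. A large accuracy gap between a black box and the best additive model is therefore evidence against the faithfulness of its Shapley Values. A gap to the best pairwise GAM is much weaker evidence against its Shapley Interaction Values.

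The results also show where faithfulness has to be checked. On the data alone, Shapley Values can have error $O(1/d)$ for a model that is uncorrelated with every additive function. The logarithmic guarantee comes from inputs that are spliced from many data points.

Our analysis has limitations. Definition 2 takes the worst case over groups of features, and we make no claim about averaged versions. The lower bounds are constructions, and they do not say how often trained models behave in this way. We have not optimized the dependence on $n$. Finally, a factor $\log q$ remains between our bounds for categorical features when $n\ge2$.

## A Polynomials

Throughout the appendix, "degree $n$" means total degree at most $n$.

**Lemma 9 (Extrapolation).** *Let $p$ be a univariate polynomial of degree $n$. If $|p|\le1$ on $\{0,\dots,a\}$ for an integer $a\ge n$, then $|p(M)|\le(4eM/a)^n$ for all real $M\ge a$. If $|p|\le1$ on $[0,\tau]$ with $0<\tau\le1$, then $|p(1)|\le(4e/\tau)^n$.*

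*Proof.* Interpolate at $0,h,\dots,nh$, where $h=\lfloor a/n\rfloor\ge a/(2n)$. Lagrange's formula gives
$$|p(M)|\le\sum_{j=0}^n\frac{M^n}{h^n\,j!\,(n-j)!}=\frac{(2M/h)^n}{n!}\le\Big(\frac{4eM}a\Big)^n.$$
The second claim follows by rescaling, with $a=n$ and $M=n/\tau$. ∎

The next lemma is the argument of Nisan and Szegedy (1994).

**Lemma 10 (Sharing the Error).** *Let $P$ be a polynomial of degree $n$ on $\mathbb R^m$, and let $z_1,\dots,z_\ell\in\mathbb R^m$. If $|P(\sum_{j\in J}z_j)|\le1$ for all $J\subset[\ell]$, then $|\sum_j(P(z_j)-P(0))|\le2n^2$.*

*Proof.* Let $\xi_j$ be independent Bernoulli variables with mean $t$. Then $p(t)=\mathbb E P(\sum_j\xi_jz_j)$ has degree $n$ and is bounded by $1$ on $[0,1]$. The sum in question is $p'(0)$, and the Markov brothers' inequality gives $|p'(0)|\le2n^2$. ∎

Theorems 3 and 5 both rest on the following lemma. Fix integers $n\le b\le M$ and $m\ge M/(4b)$. For an integer $a\in[b,M]$, put $m_a=\min\{m,\lfloor M/a\rfloor\}$ and
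$$Q_a=\{s\in\{0,\dots,a\}^m:\ s_j=0\text{ for }j>m_a\}.$$
Note that $m_a\ge M/(4a)$. We write $e_j$ for the standard unit vectors.

**Lemma 11 (Chaining over Scales).** *Let $H$ be a permutation-invariant function on $\{s\in\mathbb N_0^m:\sum_js_j\le M\}$. Suppose that*

*(i) on each $Q_a$, the function $H$ is within $\eta$ of a polynomial of degree $n$, and*

*(ii) $|H|\le\eta$ on $Q_b$.*

*Then $|H(Me_1)|\le C\Lambda_n(M/b)\,\eta$.*

*Proof.* Let $J=\lceil\log_2(M/b)\rceil$ and $a_l=\min\{2^lb,M\}$ for $0\le l\le J$. Let $P_l$ be a polynomial as in (i) for $Q_{a_l}$. By (ii) we can take $P_0=0$. By averaging, we can take $P_l$ to be symmetric in its first $m_{a_l}$ variables. Put $p_l(s)=P_l(se_1)-P_l(0)$.

Fix $l<J$ and $s\in\{0,\dots,a_l\}$. All subset sums of the vectors $se_j$ with $j\le m_{a_{l+1}}$ lie in $Q_{a_l}\cap Q_{a_{l+1}}$, where $|P_{l+1}-P_l|\le2\eta$. Lemma 10 and symmetry give
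$$|p_{l+1}(s)-p_l(s)|\le\frac{4n^2\eta}{m_{a_{l+1}}}\le32n^2\eta\,\frac{a_l}M .$$
By Lemma 9,
$$|p_{l+1}(M)-p_l(M)|\le32n^2(4e)^n\,\eta\,(M/a_l)^{n-1}.$$
Summing over $l<J$ gives $|p_J(M)|\le C\Lambda_n(M/b)\eta$. Finally, $Q_M$ contains both $0$ and $Me_1$, and $|H(0)|\le\eta$. Hence $|H(Me_1)|\le|p_J(M)|+3\eta$. ∎

## B Proof of Theorem 3

We may assume that the error is positive. Take $\mu^\pm$ from (4), and set $M=m=d$ and $b=k$.

For each sign, let $Y^1,\dots,Y^m$ be independent samples from $\mu^\pm$. Given $s$ with $\sum_j s_j\le d$, let $(S_1,\dots,S_m)$ be an independent, uniformly random tuple of disjoint subsets of $[d]$ with $|S_j|=s_j$. Define
$$H^\pm(s)=\mathbb E\,v\big(x,\,S_1\cup\dots\cup S_m\big),$$
where $x$ is any input that agrees with $Y^j$ on $S_j$ for every $j$. By subset compliance, the other coordinates of $x$ do not matter.

The function $H=H^+-H^-$ is permutation-invariant, and $H(de_1)=\mathbb E_{\mu^+}f-\mathbb E_{\mu^-}f$. It vanishes on $Q_k$, because there each sample contributes at most $k$ coordinates.

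We verify condition (i) of Lemma 11. For $s\in Q_a$, generate the sets in two stages.

1. Choose uniformly random disjoint blocks $I_1,\dots,I_{m_a}$ of size $a$. Let $x$ agree with $Y^j$ on $I_j$, and with $Y^1$ outside the blocks. This stage does not depend on $s$.
2. Independently for each $j\le m_a$, choose a uniform subset $S_j\subset I_j$ of size $s_j$.

Condition on the samples and the first stage. The probability that $T\subset\bigcup_jS_j$ is zero unless $T\subset\bigcup_jI_j$, in which case it equals
$$\prod_{j\le m_a}\binom{s_j}{|T\cap I_j|}\Big/\binom a{|T\cap I_j|}.$$
This is a polynomial of degree $|T|$ in $s$. By (1) at $x$, the conditional expectation of $v$ is within $\varepsilon$ of a polynomial of degree $n$ on $Q_a$. The functions on the finite set $Q_a$ with this property form a closed convex set, so $H^\pm$ has the property too. Thus (i) holds with $\eta=2\varepsilon$, and Lemma 11 together with (4) proves (a). The explicit constant for $n=1$ was obtained in Section 4.1.

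For (b), use the same argument only for $a=d$. Then $x=Y^1$, which almost surely has a faithful explanation because $\mu^\pm\ll\mathcal D$. So $H(se_1)$ is within $2\varepsilon$ of a polynomial $p(s)$ of degree $n$ on $\{0,\dots,d\}$. Since $H(se_1)=0$ for $s\le k$, we have $|p|\le2\varepsilon$ on $\{0,\dots,k\}$. Lemma 9 gives $|H(de_1)|\le2\varepsilon(1+(4ed/k)^n)$. ∎

## C Proof of Proposition 4

A *partial input* is an element $y$ of $\mathcal Y=\prod_i(\mathcal X_i\cup\{*\})$. Let $S(y)=\{i:y_i\ne*\}$. Define $F(y)=v(x,S(y))$, where $x\in\mathcal X$ is any completion of $y$. Let $\mathcal G$ be the space of functions
$$G(y)=\sum_{T\subset S(y),\ |T|\le n}g_T(y_T).$$
For a product distribution $\pi$ on $\mathcal X$ with full support, let $G_\pi\in\mathcal G$ have the components $g_T(x_T)=\mathbb E_{Z\sim\pi}[\phi_T(Z)\mid Z_T=x_T]$.

**Lemma 12 (Thinning).** *Let $W$ be a random partial input with independent coordinates, such that $\mathbb P(W_i=\alpha)\le\pi_i(\alpha)$ for all $i$ and all $\alpha\in\mathcal X_i$. Then $|\mathbb EF(W)-\mathbb EG_\pi(W)|\le\varepsilon$.*

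*Proof.* Draw $Z\sim\pi$. If $Z_i=\alpha$, keep coordinate $i$ with probability $\mathbb P(W_i=\alpha)/\pi_i(\alpha)$, independently over $i$. Let $S$ be the set of kept coordinates. The resulting partial input has the law of $W$, and its $F$-value is $v(Z,S)$. Since $\mathbb P(T\subset S\mid Z)$ depends only on $Z_T$,
$$\mathbb E\big[\phi_T(Z)\mathbf 1\{T\subset S\}\big]=\mathbb E\big[g_T(Z_T)\mathbf 1\{T\subset S\}\big].$$
Sum over $T$ and apply (1) at $Z$. ∎

To prove the proposition, let $\pi$ be uniform and fix $x$. Let $W$ keep each coordinate of $x$ independently with probability $t\le1/q$. By Lemma 12, $\mathbb EF(W)$ is within $\varepsilon$ of $\sum_Tt^{|T|}g_T(x_T)$. By (1) at $x$, it is also within $\varepsilon$ of $\sum_Tt^{|T|}\phi_T(x)$. Lemma 9 bounds the difference of these two polynomials at $t=1$ by $2(4eq)^n\varepsilon$. Applying (1) with $S=[d]$ completes the proof. ∎

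## D Proof of Theorem 5

We will splice about $q$ samples and use Lemma 12 to start the chaining. This fails at the few coordinates where too many samples share a value, so we erase those entries. The following lemma controls the effect of the erasures independently of $d$. We identify sets with their indicator vectors.

### D.1 Rare Erasures

**Lemma 13.** *There is $\beta>0$, depending only on $n$, with the following property. Let $P$ be a multilinear polynomial of degree $n$ with $|P|\le1$ on $\{0,1\}^d$. Let $R\subset[d]$ be a random set with $\mathbb P(i\in R)\le\beta$ for all $i$, with arbitrary dependence between these events. Then $|\mathbb EP(R)-P(\emptyset)|\le\frac12$.*

*Proof.* Write $\bar P=P-P(\emptyset)$.

*Step 1: Families with bounded overlap.* Suppose that the sets $E_1,\dots,E_\ell$ cover each feature at most $2n$ times. By multilinearity, $|P|\le1$ on $[0,1]^d$. For $0\le t\le1/(2n)$, Lemma 10 therefore gives $|\sum_j\bar P(t\mathbf 1_{E_j})|\le2n^2$. By Lemma 9,
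$$\Big|\sum_j\bar P(E_j)\Big|\le C_0:=2n^2(8en)^n.\tag{6}$$

*Step 2: An expander.* Put $\lambda=\lceil2^{n+3}C_0\rceil$, $\gamma=1/(e^3\lambda^2n^4)$ and $\beta=\gamma/\lambda$. Consider $V$ pools and $N=\lambda V$ items. Each item $j$ chooses pools $c_0(j),\dots,c_n(j)$, all choices being independent and uniform. For a set $\mathcal C$ of pools, let $\deg_{\mathcal C}(j)=|\{l:c_l(j)\in\mathcal C\}|$.

If $|\mathcal C|=p$, then $\deg_{\mathcal C}(j)\ge2$ has probability at most $(np/V)^2$. The probability that some $\mathcal C$ of size $p$ has at least $2p$ such items is therefore at most
$$\Big(\frac{eV}p\Big)^p\Big(\frac{e\lambda V}{2p}\Big)^{2p}\Big(\frac{np}V\Big)^{4p}=\Big(\frac p{4\gamma V}\Big)^p .$$
The sum over $1\le p\le\gamma V$ is less than $1$. For every $V$, we can thus fix the choices so that each $\mathcal C$ with $|\mathcal C|\le\gamma V$ has at most $2|\mathcal C|$ items of degree at least two.

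For large $V$, we can also approximate the law of $R$ by a list $R_1,\dots,R_N$ such that
$$\Big|\mathbb E\bar P(R)-\frac1N\sum_j\bar P(R_j)\Big|\le\frac14\tag{7}$$
and each feature lies in at most $2\beta N=2\gamma V$ of the sets.

*Step 3: Balancing the pools.* Fix a feature $i$, and let $I=\{j:i\in R_j\}$. Every set $\mathcal C$ of pools satisfies
$$\sum_{j\in I}(\deg_{\mathcal C}(j)-1)_+\le2n|\mathcal C| .$$
Indeed, each term is at most $n$, and at most $2|\mathcal C|$ terms are nonzero. The latter follows from Step 2 if $|\mathcal C|\le\gamma V$, and from $|I|\le2\gamma V$ otherwise.

Let $\operatorname{load}(c)$ be the number of pairs $(j,l)$ with $j\in I$ and $c_l(j)=c$. The last inequality says that
$$\sum_{c\in\mathcal C}(\operatorname{load}(c)-2n)\le|\{j\in I:\deg_{\mathcal C}(j)\ge1\}| .$$
By Hall's marriage theorem, we can assign to each pool $c$ a set of $(\operatorname{load}(c)-2n)_+$ items of $I$ that chose $c$, using no item twice. If $j$ is assigned to $c$, pick an $l$ with $c_l(j)=c$ and put $i$ into a set $R_{j,l}$.

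Do this for every feature. Then $R_{j,0},\dots,R_{j,n}$ are disjoint subsets of $R_j$. Moreover, for each pool $c$, the sets $R_j\setminus R_{j,l}$ with $c_l(j)=c$ cover each feature at most $2n$ times.

*Step 4: Inclusion-exclusion.* Every monomial of $\bar P$ avoids one of the $n+1$ disjoint sets $R_{j,l}$. Hence
$$\sum_{J\subset\{0,\dots,n\}}(-1)^{|J|}\,\bar P\Big(R_j\setminus\bigcup_{l\in J}R_{j,l}\Big)=0 .$$
Sum this identity over $j$. For each nonempty $J$, pick one $l\in J$ and group the items by their pool $c_l(j)$. By (6), each of the $V$ groups contributes at most $C_0$ in absolute value. The terms with $J=\emptyset$ therefore satisfy
$$\Big|\frac1N\sum_j\bar P(R_j)\Big|\le\frac{2^{n+1}VC_0}N\le\frac14 .$$
Together with (7), this proves the lemma. ∎

### D.2 Gluing

Let $\delta$ be the uniform distance on $\mathcal Y$ between $F$ and $\mathcal G$. We have to show that $\delta\le C\Lambda_n(q)\varepsilon$, and we may assume $\delta>0$.

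Subtracting an element of $\mathcal G$ from $F$ preserves the hypothesis, because we can subtract $g_T(x_T)$ from $\phi_T(x)$. We may therefore assume that $|F|\le\delta$.

The space $\mathcal G$ contains every function of at most $n$ coordinates of $y$, since $\mathbf 1\{y_i=*\}=1-\sum_{\alpha\in\mathcal X_i}\mathbf 1\{y_i=\alpha\}$. By linear programming duality, there is a signed measure of total variation norm $1$ that annihilates $\mathcal G$ and integrates $F$ to $\delta$. Twice its positive and negative parts are distributions $\mu^\pm$ on $\mathcal Y$. They have the same marginals on every set of at most $n$ coordinates, and
$$\mathbb E_{\mu^+}F-\mathbb E_{\mu^-}F=2\delta .\tag{8}$$

Let $\mu_i$ be their common $i$-th marginal. Choose distributions $\pi_i$ on $\mathcal X_i$ with
$$\pi_i(\alpha)\ge\frac{\mu_i(\alpha)}2+\frac1{2q}\qquad(\alpha\in\mathcal X_i),$$
which is possible because the right side sums to at most $1$. Let $\pi$ be their product. Fix an integer $L\geq1$, depending only on $n$, with $e^{1-2L}\le\beta$. Set $m=Lq$, $b=n$ and $M=4mn$.

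For each sign, draw $Y^1,\dots,Y^m$ independently from $\mu^\pm$. Whenever a value $\alpha\in\mathcal X_i$ occurs more than $4m\pi_i(\alpha)$ times among $Y_i^1,\dots,Y_i^m$, replace all these occurrences by $*$. Call the results $\tilde Y^1,\dots,\tilde Y^m$.

Given these and a vector $s$ with $\sum_js_j\le M$, form a partial input $W$ as follows. Independently for each $i$, copy $W_i$ from $\tilde Y^j$ with probability $s_j/M$, and set $W_i=*$ with the remaining probability. Put $H^\pm(s)=\mathbb EF(W)$ and $H=H^+-H^-$. The $\tilde Y^j$ are exchangeable, so $H$ is permutation-invariant. We check the conditions of Lemma 11 with $\eta=2\varepsilon$.

*Condition (i).* For $s\in Q_a$, first assign each coordinate to source $j\le m_a$ with probability $a/M$, and to no source otherwise. Copying from the sources gives a partial input that does not depend on $s$. Let $x$ be a completion of it. Then keep each coordinate with source $j$ with probability $s_j/a$. Given the samples and the sources, $\mathbb P(T\subset S(W))$ is zero or a monomial of degree $|T|$ in $s$. Applying (1) at $x$ and averaging shows that $H^\pm$ is within $\varepsilon$ of a polynomial of degree $n$ on $Q_a$.

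*Condition (ii).* Let $s\in Q_n$. Given the samples, $W$ has independent coordinates, and
$$\mathbb P(W_i=\alpha\mid Y^1,\dots,Y^m)\le\frac nM\cdot4m\pi_i(\alpha)=\pi_i(\alpha).$$
By Lemma 12, $|H^\pm(s)-\mathbb EG_\pi(W)|\le\varepsilon$. The erasures and the construction of $W$ act on each coordinate separately. For $|T|\le n$, the law of $W_T$ is therefore the same for both signs, and so is $\mathbb EG_\pi(W)$. Thus $|H(s)|\le2\varepsilon$.

Lemma 11 now gives
$$|H(Me_1)|\le C\Lambda_n(4Lq)\,\varepsilon\le C\Lambda_n(q)\,\varepsilon,\qquad\text{where }H^\pm(Me_1)=\mathbb EF(\tilde Y^1).\tag{9}$$

It remains to undo the erasures. Condition on $Y^1=y$, and let $R$ be the set of its erased coordinates. Let $y_i=\alpha\ne*$ and $p=\mu_i(\alpha)$. Since $4m\pi_i(\alpha)\ge2mp+2L$, the exponential Markov inequality gives
$$\mathbb P(i\in R\mid Y^1=y)\le\mathbb P\big(1+\operatorname{Bin}(m-1,p)>2mp+2L\big)\le e^{(e-1)mp-2mp+1-2L}\le\beta .$$
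Let $x$ be a completion of $y$, and put $P(R)=\sum_{T\subset S(y)\setminus R,\,|T|\le n}\phi_T(x)$. This is a multilinear polynomial of degree $n$ in $R$. It is within $\varepsilon$ of the value of $F$ at $y$ with $R$ erased, so $|P|\le\delta+\varepsilon$. By Lemma 13,
$$\big|\mathbb E[F(\tilde Y^1)\mid Y^1=y]-F(y)\big|\le2\varepsilon+\frac{\delta+\varepsilon}2 .$$
Using this for both signs in (8) and (9), we get $2\delta\le C\Lambda_n(q)\varepsilon+5\varepsilon+\delta$. ∎

## E Proof of Theorem 6

### E.1 The Weight Function

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For an integer $K$ with $2n\le K\le d/2$, put
$$\psi(a)=\binom an\chi(a/K),\qquad r(a)=\binom an-\psi(a).\tag{10}$$
Then $\psi(a)=0$ for $a\le K$, and $\psi(d)=\binom dn\ge cd^n$. The remainder $r$ vanishes on $\{0,\dots,n-1\}$ and on $[2K,\infty)$. By the Leibniz rule, its $j$-th derivative on $[0,\infty)$ is bounded by $CK^{n-j}$ for $0\le j\le n$. Its forward differences therefore satisfy
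$$|\nabla^jr(a)|\le CK^{n-j}\qquad(0\le j\le n,\ a\ge0).\tag{11}$$

**Lemma 14.** *For every $O\subset[d]$, the $n$-Shapley Values of the set function $S\mapsto\psi(|S\cap O|)$ are $CK^n$-faithful.*

*Proof.* Let $A=|O|$. If $A\le K$, the set function is zero, so assume $A>K$. The function $\binom{|S\cap O|}n$ has degree $n$ and is explained exactly. By linearity, it suffices to treat $w(S)=r(|S\cap O|)$. Since $|w|\le CK^n$, equation (3) reduces the claim to
$$\sum_{1\le|T|\le n}|\Delta_T|\le CK^n .$$

We have $\Delta_T=0$ unless $T\subset O$. Let $T\subset O$ and $|T|=j$. If $t$ is uniform on $[0,1]$, then $\operatorname{Bin}(A-j,t)$ is uniform on $\{0,\dots,A-j\}$. Hence (2) telescopes:
$$\Delta_T=\frac1{A-j+1}\sum_{a=0}^{A-j}\nabla^jr(a)=\frac{\nabla^{j-1}r(A-j+1)}{A-j+1}.$$
Here we used that $\nabla^{j-1}r(0)=0$. If $A\ge2K+n$, all these terms vanish. Otherwise there are at most $(3K)^j$ sets $T$ of size $j$. Each has $|\Delta_T|\le CK^{n-j}$, by (11) and $A-j+1\ge K/2$. ∎

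### E.2 The Distribution

Let $\omega=(\omega_T)$ be independent uniform signs, indexed by the sets $T\subset[d]$ of size $k$. Let $\theta$ be independent and uniform on $[0,1)$. Define
$$X_i=\theta+\operatorname{code}_i\big((\omega_T)_{T\not\ni i}\big),\qquad h(X)=\prod_T\omega_T,$$
where $\operatorname{code}_i$ is an injective map into the integers. This is replicated secret sharing, with a random tag $\theta$ attached to all the shares.

Let $\mathcal D$ be the law of $X$, and let $U$ be the set of its possible values. Since $k<d$, a point $u\in U$ determines $(\omega,\theta)$, so $h$ is well defined. For $|T|=k$, the features $X_T$ do not involve $\omega_T$. Hence $h(X)$ is a uniform sign that is independent of $X_T$.

Two points of $U$ with different tags agree in no feature. Two points that differ in $\omega_T$ can agree only in the features of $T$. This implies the following list-decoding property.

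**Lemma 15.** *For every $x\in\mathbb R^d$, we have $\sum_{u\in U}(A_u(x)-k)_+\le d$.*

*Proof.* For a finite nonempty set $W\subset U$, let $n_i(W)=|\{u\in W:u_i=x_i\}|$. We show by induction on $|W|$ that
$$\sum_{i=1}^d(n_i(W)-1)_+\le k(|W|-1).$$
This is clear for $|W|=1$. Otherwise, split $W$ into two nonempty parts, either according to the tags or according to one sign $\omega_T$. For at most $k$ features $i$ do both parts contain a point with $u_i=x_i$. The left side for $W$ thus exceeds the sum of the left sides for the two parts by at most $k$, which completes the induction.

It follows that $\sum_{u\in W}A_u(x)=\sum_in_i(W)\le d+k|W|$. Apply this to $W=\{u:A_u(x)>k\}$. This set is finite, because the tag of each of its points is the fractional part of some $x_i$. ∎

### E.3 The Model and Its Explanations

Let $K=2k$, and define $f$ by (5) with the weight (10). Call $u$ a *neighbor* of $x$ if $A_u(x)>K$. A neighbor satisfies $A_u(x)\le2(A_u(x)-k)$. By Lemma 15, every input has at most $d/k$ neighbors, and
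$$\sum_{u\text{ neighbor of }x}A_u(x)\le2d.\tag{12}$$
In particular, $f$ is bounded. The only neighbor of a point $u\in U$ is $u$ itself, so $f=h$ on $U$.

We compute the interventional value function. Fix $x$ and $S$, let $O_u=\{i:x_i=u_i\}$, and let $Z\sim\mathcal D$. Almost surely, the tag of $Z$ differs from the fractional parts of all the $x_i$. Points with this tag then agree with $x$ nowhere, and all of them except $Z$ agree with $Z$ in at most $k$ features. Points with other tags agree with $Z$ nowhere. Hence
$$\psi(d)\,f(x_S,Z_{S^c})=h(Z)\,\psi(d-|S|)+\sum_{u\in U}h(u)\,\psi(|S\cap O_u|).$$
Since $\mathbb Eh(Z)=0$,
$$v(x,S)=\frac1{\psi(d)}\sum_{u\text{ neighbor of }x}h(u)\,\psi(|S\cap O_u|).\tag{13}$$

By Lemma 14, each neighbor contributes at most $CK^n/\psi(d)\le C(k/d)^n$ to the error of the $n$-Shapley Values. Points of $U$ have one neighbor, which proves (b). All inputs have at most $d/k$ neighbors, which proves (a) for $n\ge2$.

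For (a) with $n=1$, use instead the weight $\psi(a)=a\ln(a/K)$ for $a>K$, and $\psi(a)=0$ otherwise. The identities $f|_U=h$ and (13) remain valid. For a neighbor with $A=|O_u|$, the Shapley Values of $\psi(|S\cap O_u|)$ equal $\ln(A/K)$ on $O_u$ and zero elsewhere. With $a=|S\cap O_u|$, their error satisfies
$$0\le a\ln(A/K)-\psi(a)\le a\ln(A/a)\le A/e .$$
By (12), the total error is at most
$$\frac{2d}{e\,\psi(d)}=\frac{2}{e\ln(d/2k)}\le\frac{C}{\Lambda_1(d/k)}.$$
∎

## F Proof of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Let $K_0=n\lceil2d/q+3\ln N\rceil$ and $K=4K_0$. Then $2n\le K\le C\rho d$, and $K\le d/2$ if $c$ is small enough.

*The random data set.* Fix $x$ and a set $W$ of $\ell$ sample indices. The sum $\sum_{u\in W}A_u(x)$ has the law $\operatorname{Bin}(\ell d,1/q)$, so its exponential has mean at most $e^{2\ell d/q}$. Therefore
$$\mathbb P\Big(\sum_{u\in W}A_u(x)\ge\ell K_0+2d\ln q\Big)\le N^{-3\ell}q^{-2d}.$$
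The union bound over all $x$ and nonempty $W$ is at most $q^{-d}\sum_{\ell\ge1}N^{-2\ell}\le1/(2N)$. Similarly, two given sample points agree in at least $K_0$ features with probability at most $N^{-3}$. With probability at least $1-1/N$, any two sample points thus agree in fewer than $K_0$ features, and
$$\sum_{u\in U}(A_u(x)-K_0)_+\le2d\ln q\qquad\text{for all }x.\tag{14}$$
On this event, define $f$ by (5) and (10). Then $f=h$ on $U$.

*Faithful explanations of order $n$.* By linearity, it suffices to treat a background that is concentrated on one point $z$. Fix $x$, and put $a_u(S)=A_u(x_S,z_{S^c})$. This is an affine function of the indicator vector of $S$. Its maximum is
$$M_u=|\{i:u_i\in\{x_i,z_i\}\}|\le A_u(x)+A_u(z).$$
Only points with $M_u>K$ contribute to the value function. For these points $M_u\le2(M_u-2K_0)$, so (14) gives
$$\sum_{u:\,M_u>K}M_u\le8d\ln q.\tag{15}$$
For each of them, replace $\psi(a_u(S))$ by the polynomial $\binom{a_u(S)}n$. By (11), this causes an error of at most $CK^n\le CK^{n-1}M_u$. The multilinear coefficients of the resulting polynomial form an explanation of order $n$. By (15), its error is at most
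$$\frac{CK^{n-1}d\ln q}{\psi(d)}\le C\rho^{n-1}\ln q .$$

*Shapley Interaction Values.* Let $n=2$, and fix $u$ with $M_u>K$. By (15), it suffices to show that the Shapley Interaction Values of $\psi(a_u(S))$ are $CKM_u$-faithful. As in Lemma 14, this follows once we show that the remainder $w(S)=r(a_u(S))$ satisfies
$$\sum_{1\le|T|\le2}|\Delta_T|\le CKM_u .$$

Let $O=\{i:x_i=u_i\ne z_i\}$, $O'=\{i:z_i=u_i\ne x_i\}$ and $A=|O|+|O'|\le M_u$. Only sets $T\subset O\cup O'$ can have $\Delta_T\ne0$. By (2) and (11), we have $|\Delta_i|\le CK$, so the singletons contribute at most $CKA$.

For a pair $T\subset O\cup O'$, the alternating sum in (2) equals $\pm\nabla^2r(a')$, where $a'$ is the number of agreements with $u$ outside $T$. It is bounded by $C$ and vanishes if $a'\ge2K$. The larger of $O\setminus T$ and $O'\setminus T$ has $\ell\ge A/2-1$ elements. It contributes $\operatorname{Bin}(\ell,t)$ or $\operatorname{Bin}(\ell,1-t)$ agreements, and for uniform $t$ this number is uniform on $\{0,\dots,\ell\}$. Hence $\mathbb P(a'<2K)\le4K/A$ and $|\Delta_T|\le CK/A$. The pairs therefore also contribute at most $CKA$. ∎

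*Proof of Corollary 8.* Take $N=\lceil e^{2d/q}\rceil$, so that $\rho\le4/q$. Fix a set $U$ of $N$ distinct points for which the conclusion of Theorem 7 holds.

For (a), let $k=\lfloor d/q^2\rfloor$. The GAMs of order $k$ on $[q]^d$ form a space of dimension at most
$$\binom dkq^k\le\Big(\frac{edq}k\Big)^k\le(eq^3)^{d/q^2}<N.$$
There is thus a nonzero $w:U\to\mathbb R$ with $\sum_uw(u)g(u)=0$ for every such GAM $g$. Let $\mathcal D$ be proportional to $|w|$, and let $h=\operatorname{sign}w$. Then $f=\pm1$ almost surely, and $f$ is orthogonal in $L^2(\mathcal D)$ to all GAMs of order at most $k$.

For (b), let $\mathcal D$ be uniform on $U$, and choose the labels $h(u)$ as independent uniform signs. The standard bound on the Rademacher complexity of a VC class (see Bartlett and Mendelson, 2002) states that
$$\mathbb E\sup_{g\in\mathcal H}\frac1N\sum_{u\in U}h(u)g(u)\le C\sqrt{\frac{\operatorname{VC}(\mathcal H)}N}\le Ce^{-d/(2q)} .$$
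Fix a labeling for which the supremum is at most its expectation, and let $f$ be its extension from Theorem 7. ∎
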